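# Distributed convex feasibility with Byzantine agents: an exact graph condition and upper and lower time bounds

Claude

*Autonomous unpublished manuscript*

Dear editor,

In a distributed convex feasibility problem (CFP), agents with private convex constraints must agree on a point satisfying all of them. Lu, Jing and Wang [1] combined consensus, projection and subgradient steps, and proved asymptotic convergence on every strongly connected digraph. This extended projected consensus [2], and switching graphs were treated in [3, 4]. These results assume that every agent obeys the protocol.

If up to $f$ agents are Byzantine, the constraints must be redundant. For optimization, it was shown in [5] that $2f$-redundancy is necessary, and sufficient when a server receives the entire cost functions. The gradient method given there also needs a bound on $f/n$ in terms of a condition number. In [6], a projection algorithm was analyzed on complete graphs, for a unique solution and under a condition involving a regularity constant. In [7], digraphs were allowed under a graph condition that grows with the dimension. The closest work is [8], where necessary and sufficient conditions were obtained for agents that exchange entire sets.

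This study extends the convergence theorem of [1] to Byzantine networks of labeled agents, using only projections, function values and subgradients. Let $n$ be the number of agents and $m$ the dimension, and suppose that any $n-r$ healthy agents determine the solution set.

- We give a necessary and sufficient graph condition for solving all such CFPs. It does not involve $m$, and no regularity, interior point or uniqueness is assumed. For $f=r=0$ it is strong connectivity.
- On known $(2f+1)$-connected digraphs, under a quantitative form of redundancy, we determine the worst-case time of randomized algorithms. Up to factors polynomial in $m$, $n$ and the logarithms of the accuracy and the problem constants, it is $\binom nf/\binom rf$ if $m\ge n$ and $2f\le r\le n-2$. It is $(1+\min\{m,n\}/r)^{\Theta(f)}$ in every dimension if $2\le 2f\le r\le n/4$.

We know of no earlier lower bound of this kind.

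For a closed convex set $\Omega\subset\mathbb R^m$, let $P_\Omega$ be the projection and $\|x\|_\Omega=\|x-P_\Omega(x)\|$. For convex $g:\mathbb R^m\to\mathbb R$, let $g^+=\max\{g,0\}$. The vector $\nabla g^+(x)$ is zero if $g(x)\le0$, and is a subgradient of $g$ otherwise. The digraph $\mathcal G$ has vertex set $\mathcal V=\{1,\dots,n\}$, $n\geq 2$, and weights $a_{ij}>0$ for the in-neighbors $j\in N_i$. Deleting a vertex set $U$ gives $\mathcal G-U$. A *source component* is a strongly connected component that no edge enters from outside.

Consider agents with dynamics
$$x_i(t+1)=x_i(t)+u_i(t),\qquad i\in\mathcal V. \tag{1}$$
An unknown set $B$, fixed before the run, consists of at most $f<n/2$ faulty agents. They know everything and may send arbitrary, inconsistent messages. A receiver knows the label of the sender, and replaces a missing or malformed message by zero. Each healthy agent $i\in H=\mathcal V\setminus B$ has a closed convex set $X_i$ and a convex function $g_i:\mathbb R^m\to\mathbb R$. The CFP is to find
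$$x\in X^*=\bigcap_{i\in H}C_i,\qquad C_i=\{x\in X_i: g_i(x)\le0\}. \tag{2}$$
In one time step, an agent evaluates $P_{X_i}$, $g_i$ and $\nabla g_i^+$ at one point and sends $m+1$ real numbers along each outgoing edge. The residuals are
$$\rho_i(x)=\max\{\|x\|_{X_i},g_i^+(x)\},\qquad \rho_S=\max_{i\in S}\rho_i .$$

**Assumption 1.** $X^*$ is nonempty. Its point of least norm is denoted by $p$.

The CFP is *$r$-redundant* if $\bigcap_{i\in S}C_i=X^*$ for every $S\subset H$ with $|S|\ge n-r$. Our graph condition is:
$$\text{for all }|U|\le 2f,\text{ every source component of }\mathcal G-U\text{ has at least }n-r\text{ vertices.} \tag{3}$$
It forces $r\ge2f$. For $r=2f$ and $n\ge2f+2$, it says that every such $\mathcal G-U$ is strongly connected.

Both algorithms below maintain an estimate $z_i$ and apply $u_i(t)=z_i-x_i(t)$. Holding this input constant on unit intervals gives the same conclusions for $\dot x_i=u_i$.

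The first algorithm uses the local step of [1]. Fix $0<\lambda<2$ and put
$$\xi_i(y)=\tfrac12\|y\|_{X_i}^2+g_i^+(y),\qquad \varphi_i(y)=\|y\|_{X_i}^2+\|\nabla g_i^+(y)\|^2,$$
$$T_i(y)=y-\frac{\lambda\xi_i(y)}{2\varphi_i(y)}\big(y-P_{X_i}(y)+\nabla g_i^+(y)\big),$$
with $T_i(y)=y$ if $\varphi_i(y)=0$. For each $U\not\ni i$ with $|U|\le2f$, agent $i$ runs a copy that ignores $U$:
$$\begin{cases}
y_i^U(k)=x_i^U(k)+h\sum_{j\in N_i\setminus U}a_{ij}\big(x_j^U(k)-x_i^U(k)\big),\\
x_i^U(k+1)=(1-\alpha_k)\,T_i\big(y_i^U(k)\big),\qquad \alpha_k=1/(k+2).
\end{cases}\tag{4}$$
The copies take turns, so an iteration lasts a fixed number of time steps. After each iteration, the agent selects
$$z_i=x_i^{F_i},\qquad F_i\in\arg\min_F\ \max_{F'}\|x_i^{F\cup F'}-x_i^F\|, \tag{5}$$
where $F$ and $F'$ range over subsets of $\mathcal V\setminus\{i\}$ with at most $f$ elements. Given $h$, it needs only $n$, $f$, its own label, and the labels and weights of its in-neighbors.

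The factor $1-\alpha_k$ is Halpern's anchor [9], and rule (5) is borrowed from secure estimation [10]. The anchor gives all uncorrupted copies the same limit, so no Byzantine agreement protocol is needed.

**Theorem 1.** Let $f\le r<n$.

(i) Suppose that (3) holds, $h>0$, and $h\sum_{j\in N_i}a_{ij}<1$ for all $i$. On every $r$-redundant CFP, system (1) with (4) and (5) satisfies $x_i(t)\to p$ for all $i\in H$, for all initial values and all faulty behavior.

(ii) If (3) fails, no algorithm drives the healthy agents to $X^*$ with probability greater than $1/2$ on every $r$-redundant CFP. This holds even if the agents know $\mathcal G$ and exchange entire sets.

Theorem 1 gives no rate, and it uses $n^{O(f)}$ copies. To measure time, call the CFP *$(r,\kappa)$-redundant* if
$$\rho_H(x)\le\kappa\rho_S(x)\quad\text{whenever }S\subset H,\ |S|\ge n-r,\ \|x\|\le\|p\|+1. \tag{6}$$
Let $L\ge1$ be a Lipschitz constant of the healthy residuals on this ball, and define
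$$Q=\min\left\{\binom nf\Big/\binom rf,\ \ 2\Big(1+\frac{4m}{r}\Big)^f\right\}, \tag{7}$$
with $Q=1$ if $f=0$.

In the second algorithm, an agent *polls* at $x$ by asking every agent $j$ for $\rho_j(x)$ and a subgradient of $\rho_j$ at $x$. Both come from one local evaluation. Appendix B describes the routing. In stage $s=1,2,\dots$, set $\omega=2^{2^s}$ and $\delta=1/(2\omega^3)$. Each agent $i$ performs $\lceil Q(s+\ln 2n)\rceil$ independent trials:

(a) If the first term attains the minimum in (7), draw a uniform set $A\subset\mathcal V$ of size $n-r$. Otherwise put each agent in $A$ independently with probability $4m/(4m+r)$.

(b) Run $\lceil2m(m+1)\ln(17\omega^{13})\rceil$ ellipsoid steps, starting from the ball of radius $\omega$ about the origin. Poll at each center $x$. If some $j\in A$ reports a residual above $\delta$, let $a$ be its reported subgradient. Otherwise record $x$ and let $a=x$. Keep the halfspace $\{y:\langle a,y-x\rangle\le0\}$, or idle through the remaining steps if $a=0$.

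(c) Poll at the recorded point of least norm, if there is one. Accept it if at most $f$ agents report a residual above $\omega^{-2}$.

At the end of the stage, $z_i$ becomes the accepted point of least norm, if there is one. Sampling and then verifying is the idea of RANSAC [11], and our analysis of (a) uses the sampling lemma of [12, 13]. The algorithm does not know $\kappa$, $L$ or $\|p\|$.

**Theorem 2.** Let $2f\le r<n$. Suppose that $\mathcal G-U$ is strongly connected whenever $|U|\le2f$, that the agents know $\mathcal G$, $f$ and $r$, and that the CFP is $(r,\kappa)$-redundant. Under (a)–(c), all healthy states converge to $p$ almost surely. With probability at least $2/3$, for every $\varepsilon\in(0,1)$ and $i\in H$,
$$\rho_H(x_i(t))\le\varepsilon\qquad\text{for all }t\ge Cn^3m^2Q\,\log\Gamma\,\log(n\log\Gamma).$$
Here $\Gamma=\max\{4,\|p\|+1,L,\kappa,1/\varepsilon\}$, $\log$ is to base 2, and $C$ is an absolute constant.

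The next theorem shows that a factor like $Q$ is unavoidable.

**Theorem 3.** Let $f\ge1$, $2f\le r\le n-2$ and $d=\min\{m,n\}$. Consider a randomized algorithm on the complete graph, with unlimited messages and one local evaluation per agent per step. Suppose that, at time $t$, it achieves $\max_{i\in H}\rho_H(x_i(t))\le1/(6n^3)$ with probability at least $1/2$ on every CFP that is both $r$-redundant and $(r,4n^2)$-redundant and has $g_i\equiv0$ and $\|p\|\le1$. Then
$$t+1\ge\frac1{2n^2}\binom nf\Big/\binom rf\quad\text{if }m\ge n,\qquad\quad t+1\ge\frac{(1+d/r)^{f/6}}{4n^2}\quad\text{if }r\le n/4 .$$

Since $\binom nf/\binom rf\le(2n/r)^f$, we have $Q\le2(1+d/r)^{4f}$. Hence, on the graphs of Theorem 2 with $2\le 2f\le r\le n/4$, polynomial time is attainable exactly when $f\log(1+d/r)=O(\log mn)$. Taking $r=2f$ and the costs $\|x\|_{X_i}^2$, Theorem 3 also bounds from below the time of gradient methods for smooth convex optimization under the $2f$-redundancy of [5].

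*Examples.* (1) Place $n\ge2f+2$ agents on a directed ring, each sending to the next $2f+1$. After any $2f$ deletions, each remaining agent still sends to the next remaining one. Thus Theorem 1 applies with $r=2f$ in every dimension.

(2) Let $n=200$, $f=25$ and $r=50$. In the plane, $Q<82$. For $m\ge200$, every algorithm needs more than $10^{10}$ steps in the worst case, even on the complete graph.

## References

1. Lu K, Jing G, Wang L. Distributed algorithms for solving the convex feasibility problems. Sci China Inf Sci, 2020, 63: 189201
2. Nedić A, Ozdaglar A, Parrilo P A. Constrained consensus and optimization in multi-agent networks. IEEE Trans Automat Contr, 2010, 55: 922–938
3. Fullmer D, Morse A S. A distributed algorithm for computing a common fixed point of a finite family of paracontractions. arXiv:1703.05233
4. Proskurnikov A V, Calafiore G, Cao M. Recurrent averaging inequalities in multi-agent control and social dynamics modeling. arXiv:1910.14465
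5. Gupta N, Vaidya N H. Fault-tolerance in distributed optimization: the case of redundancy. In: Proceedings of ACM PODC, 2020
6. Zhu J, Lin Y, Velasquez A, et al. Resilient constrained consensus over complete graphs via feasibility redundancy. In: Proceedings of American Control Conference, 2022
7. Zhu J, Lin Y, Velasquez A, et al. Resilient distributed optimization. In: Proceedings of American Control Conference, 2023
8. Liu S, Vaidya N H. Byzantine fault-tolerant distributed set intersection with redundancy and its relationship with Byzantine optimization. arXiv preprint, 2024
9. Halpern B. Fixed points of nonexpanding maps. Bull Amer Math Soc, 1967, 73: 957–961
10. Chong M S, Wakaiki M, Hespanha J P. Observability of linear systems under adversarial attacks. In: Proceedings of American Control Conference, 2015
11. Fischler M A, Bolles R C. Random sample consensus. Commun ACM, 1981, 24: 381–395
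12. Clarkson K L. Las Vegas algorithms for linear and integer programming when the dimension is small. J ACM, 1995, 42: 488–499
13. Gärtner B, Welzl E. A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput Geom, 2001, 25: 569–590
14. Dolev D. The Byzantine generals strike again. J Algorithms, 1982, 3: 14–30
15. Grötschel M, Lovász L, Schrijver A. Geometric Algorithms and Combinatorial Optimization. Berlin: Springer, 1988

## Appendix A  Proof of Theorem 1

For $i\in H$, put $D_i=\xi_i^2/\varphi_i$, with $D_i=0$ where $\varphi_i=0$. Since $C_i\neq\emptyset$, $\varphi_i(y)=0$ implies $\xi_i(y)=0$. The vector $v=y-P_{X_i}(y)+\nabla g_i^+(y)$ satisfies $\langle v,y-p\rangle\ge\xi_i(y)$ and $\|v\|^2\le2\varphi_i(y)$. Therefore, with $c=\lambda(1-\lambda/2)>0$,
$$\|T_i(y)-p\|^2\le\|y-p\|^2-cD_i(y),\qquad \|T_i(y)-y\|^2\le2D_i(y). \tag{A1}$$
On bounded sets $\varphi_i$ is bounded, so there $D_i\to0$ implies $\xi_i\to0$.

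**Lemma 1.** Let $U\supset B$, and suppose that $\bigcap_{i\in S}C_i=X^*$ for every source component $S$ of $\mathcal G-U$. Then $x_i^U(k)\to p$ for all $i\notin U$.

*Proof.* Drop the superscript $U$ and write $y_i=\sum_jw_{ij}x_j$. The matrix $(w_{ij})$ is stochastic with positive diagonal. By (A1),
$$\|x_i(k+1)-p\|\le(1-\alpha_k)\sum_jw_{ij}\|x_j(k)-p\|+\alpha_k\|p\|, \tag{A2}$$
so the iterates are bounded.

Fix a source component $S$, and let $\pi>0$ be the stationary distribution of $(w_{ij})_{i,j\in S}$. With sums over $S$, define
$$V(k)=\sum_i\pi_i\|x_i(k)-p\|^2,\qquad \beta(k)=\sum_i\pi_i\langle p,\,p-x_i(k+1)\rangle,$$
$$E(k)=\sum_i\pi_i\Big(\sum_jw_{ij}\|x_j(k)-y_i(k)\|^2+cD_i(y_i(k))\Big).$$
The variance identity and (A1) give $\sum_i\pi_i\|T_i(y_i(k))-p\|^2\le V(k)-E(k)$. Apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ with $a=(1-\alpha_k)(T_i(y_i(k))-p)$ and $b=-\alpha_kp$. This yields
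$$V(k+1)\le(1-\alpha_k)\big(V(k)-E(k)\big)+2\alpha_k\beta(k).$$

Fix $\eta>0$. We claim that $2\alpha_k\beta(k)-(1-\alpha_k)E(k)\le2\alpha_k\eta$ for all large $k$. If not, then along a subsequence $\beta(k)>\eta$ and, since $\beta$ is bounded, $E(k)\to0$. Pass to a further subsequence on which the iterates converge. Strong connectivity of $S$ and $w_{ii}>0$ force all $x_i(k)$ and $y_i(k)$, $i\in S$, to have a common limit $\hat x$. Moreover $\xi_i(\hat x)=0$ for $i\in S$, so $\hat x\in X^*$. By (A1), also $x_i(k+1)\to\hat x$. Hence $\beta(k)\to\langle p,p-\hat x\rangle\le0$, a contradiction.

Thus $V(k+1)-2\eta\le(1-\alpha_k)(V(k)-2\eta)$ for large $k$. As $\sum_k\alpha_k=\infty$ and $\eta$ is arbitrary, $V(k)\to0$.

Finally, let $e_i=\limsup_k\|x_i(k)-p\|$ for $i\notin U$. By (A2), $e_i\le\sum_jw_{ij}e_j$. If $e_i$ is maximal, then so is $e_j$ for every in-neighbor $j$ of $i$ in $\mathcal G-U$. Going backward along a path from a source component shows that the maximum is zero. ∎

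*Proof of (i).* Fix $i\in H$. By (3) and redundancy, Lemma 1 applies to every $U=B\cup F'$ with $|F'|\le f$. Hence
$$\epsilon_i(k):=\max_{F'}\|x_i^{B\cup F'}(k)-p\|\to0 .$$
For $F=B$, the inner maximum in (5) is at most $2\epsilon_i(k)$. The same bound therefore holds for $F=F_i$. Taking $F'=B$ gives
$$\|z_i-p\|\le\|x_i^{F_i}-x_i^{F_i\cup B}\|+\|x_i^{F_i\cup B}-p\|\le3\epsilon_i(k)\to0. \qquad ∎$$

*Proof of (ii).* We use the standard indistinguishability argument. Let $|U|\le 2f$, and let $S$ be a source component of $\mathcal G-U$ with $|S|<n-r$. Partition $U$ into $B_0$ and $B_1$, each of size at most $f$. Choose distinct points $q_0,q_1$.

In scenario $a\in\{0,1\}$, the faulty set is $B_a$ and all $g_i$ vanish. Agents in $S$ have $X_i=\mathbb R^m$, and all other healthy agents have $X_i=\{q_a\}$. Since $|H|\ge n-r>|S|$, this CFP is $r$-redundant with $X^*=\{q_a\}$.

Run both scenarios with the same initial states and random choices. At each step, let the agents of $B_a$ send in scenario $a$ what they send, as healthy agents, in scenario $1-a$. All edges entering $S$ come from $U$. By induction on time, the agents of $S$ have the same states in both runs. These states cannot approach both $q_0$ and $q_1$, so one scenario succeeds with probability at most $1/2$. ∎

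## Appendix B  Proof of Theorem 2

*Routing.* If there is no edge from $i$ to $j$, Menger's theorem gives $2f+1$ internally disjoint paths from $i$ to $j$. Sending a message along all of them and taking the majority is reliable when $i,j\in H$, as in [14]. These paths have at most $2n$ edges in total. A fixed schedule therefore carries out one poll for each of the $n$ agents in $O(n^3)$ steps. Polls between healthy agents are exact.

Fix a stage. For $A\subset H$, let $q_A$ be the least-norm point of
$$K_A=\{x:\rho_j(x)\le\delta\text{ for all }j\in A\}.$$
As $p\in K_A$, we have $\|q_A\|\le\|p\|$. Call a sample $A$ *good* if $A\subset H$ and at least $n-r$ healthy agents $j$ satisfy $\rho_j(q_A)\le\delta$.

**Lemma 2.** A sample is good with probability at least $1/Q$.

*Proof.* A uniform sample of size $n-r$ is good whenever it avoids $B$. This has probability $\binom r{|B|}/\binom n{|B|}\ge\binom rf/\binom nf$.

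In the other case, put $\theta=4m/(4m+r)$. The sample avoids $B$ with probability at least $(1-\theta)^f=(1+4m/r)^{-f}$. Condition on this event. Call $j\in A$ *essential* if $q_{A\setminus\{j\}}\ne q_A$.

There are at most $m$ essential agents. This is clear if $q_A=0$. Otherwise, the convex sets $K_{\{j\}}$, $j\in A$, and the open ball $\{\|x\|<\|q_A\|\}$ have no common point. By Helly's theorem, at most $m+1$ of them have no common point, and the ball is among these because $K_A\neq\emptyset$. So $q_{A_0}=q_A$ for some $A_0\subset A$ with $|A_0|\le m$, and no agent outside $A_0$ is essential.

If $j\in H$ and $\rho_j(q_A)>\delta$, then $j\notin A$ and $j$ is essential in $A\cup\{j\}$. Hence
$$\mathbb E\,\big|\{j\in H:\rho_j(q_A)>\delta\}\big|\le\frac{1-\theta}{\theta}\sum_{j\in H}\Pr(j\in A,\ j\text{ essential})\le\frac{1-\theta}{\theta}\,m=\frac r4 .$$
With conditional probability at least $1/2$, this number is at most $r/2$. Then at least $n-f-r/2\ge n-r$ healthy agents satisfy $\rho_j(q_A)\le\delta$. ∎

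**Lemma 3.** Suppose that $\omega\ge\max\{\|p\|+1,L,\kappa\}$ and that a healthy agent $i$ draws a good sample. At the end of the stage, $\|z_i\|\le\|p\|+1/\omega$ and $\rho_H(z_i)\le1/\omega$.

*Proof.* Let $A$ be the good sample, $q=q_A$ and $\eta=\delta^2/(2\omega)$. The set $K_A$ contains the ball $W$ of radius $\delta/\omega$ about $p$. By convexity it contains the ball
$$W'=(1-\eta/\omega)q+(\eta/\omega)W,$$
whose radius is $1/(16\omega^{12})$. The points of $W'$ have norm at most $\min\{\omega,\|q\|+\eta\}$.

Suppose that no recorded point has norm at most $\|q\|+\eta$. Then every cut vector is nonzero and every cut keeps $W'$. Each central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2m+2)}$ [15]. The final volume is thus at most $(17\omega^{13})^{-m}$ times the initial one, which is less than the volume of $W'$. This is impossible.

So the trial produces $x\in K_A$ with $\|x\|\le\|q\|+\eta$. Since $\langle q,x-q\rangle\ge0$,
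$$\|x-q\|^2\le\|x\|^2-\|q\|^2\le2\eta\omega=\delta^2 .$$
Goodness and (6) give $\rho_H(q)\le\kappa\delta$. Hence $\rho_H(x)\le(\kappa+L)\delta\le\omega^{-2}$. Only faulty agents can report a larger residual, so $x$ is accepted.

It follows that $\|z_i\|\le\|x\|\le\|p\|+1/\omega$. Because $z_i$ was accepted, at least $n-2f\ge n-r$ healthy agents have residual at most $\omega^{-2}$ there. By (6), $\rho_H(z_i)\le\kappa\omega^{-2}\le1/\omega$. ∎

By Lemma 2, the probability that some healthy agent draws no good sample in stage $s$ is at most $e^{-s}/2$. These probabilities sum to less than $1/3$. By the Borel–Cantelli lemma, almost surely Lemma 3 applies to every healthy agent in all late stages. Every cluster point of $z_i$ then lies in $X^*$ and has norm at most $\|p\|$, so it equals $p$. As $z_i$ is bounded, it converges to $p$.

With probability at least $2/3$, every healthy agent draws a good sample in every stage. Let $s$ be the first stage with $2^{2^s}\ge\Gamma$, so that $2^s\le2\log\Gamma$. From the end of this stage on, the residuals are at most $\varepsilon$. The stages up to $s$ take $O(n^3m^2Q\,2^s(s+\log n))$ steps in total, which is the stated bound. ∎

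## Appendix C  Proof of Theorem 3

Let $w\ge1$ be an integer, and put $b=\lfloor f/w\rfloor$ and $k=\lfloor r/w\rfloor$. Suppose that $dw\le n$, $b\ge1$ and $k\le d-2$. We first prove
$$t+1\ge\frac1{2n^2}\binom db\Big/\binom kb. \tag{C1}$$

*Construction.* Identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^m$. Choose disjoint groups $\mathcal V_1,\dots,\mathcal V_d$ of $w$ agents each. Agents outside these groups have $X_i=\mathbb R^m$. Define
$$\Omega=\Big\{y\in\mathbb R^d:\ y\ge0,\ \sum_jy_j=1,\ \ \sum_{j\notin T}y_j\ge\frac1d\ \text{ for all }T\subset\{1,\dots,d\},\ |T|\le k\Big\}.$$
For $i\in\mathcal V_j$, the *reference set* is $X_i^0=\Omega\cap\{y_j=0\}$. Since $k\le d-2$, it contains the uniform probability vector on the other $d-1$ coordinates.

For each $F\subset\{1,\dots,d\}$ of size $b$, let $x_F$ be the uniform probability vector on $F$. In instance $F$, the faulty set is $B=\bigcup_{j\in F}\mathcal V_j$. Its members run the algorithm with their reference sets. Each healthy member of a group has
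$$X_i=\operatorname{conv}\big(X_i^0\cup\{x_F\}\big).$$

*Redundancy.* Let $S\subset H$ with $|S|\ge n-r$, and let $T$ index the groups disjoint from $S$. Then $F\subset T$ and $|T|\le k$. Take $y\in\mathbb R^m$ and put $\sigma=\rho_S(y)$.

For $j\notin T$, some agent of $S$ has its set inside $\{y_j=0\}$, so $|y_j|\le\sigma$. For one such agent, write the projection of $y$ as $y'=(1-\theta)x_F+\theta u$ with $u\in\Omega$ and $\theta\in[0,1]$. Since $x_F$ vanishes outside $T$,
$$\theta/d\le\sum_{j\notin T}y'_j\le2d\sigma .$$
Consequently,
$$\rho_H(y)\le\|y-x_F\|\le\sigma+\sqrt2\,\theta\le4d^2\rho_S(y). \tag{C2}$$
Thus $X^*=\{x_F\}$, and instance $F$ satisfies the hypotheses of the theorem.

*What one projection reveals.* Let $i\in\mathcal V_j$ and $u=P_{X_i^0}(y)$. By the optimality conditions and Carathéodory's theorem in $\mathbb R^d$, the point $u$ remains the projection of $y$ after all but at most $d$ of the constraints indexed by sets $T$ are dropped. We keep the simplex constraints and $y_j=0$. Call the resulting polytope $\Pi$, and say that the retained sets $T$ are *exposed*.

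Suppose that $j\notin F$ and that no exposed set contains $F$. Then $x_F\in\Pi$, because $\sum_{l\notin T}(x_F)_l\ge1/b\ge1/d$ whenever $F\not\subset T$. Hence $X_i^0\subset X_i\subset\Pi$, and $P_{X_i}(y)=u$.

*Counting.* Fix the initial states and random choices, and run the algorithm for $t$ steps with the reference sets. At most $ndt$ sets are exposed, and each contains at most $\binom kb$ sets $F$. For every other $F$, induction on time shows that the run on instance $F$ coincides with the reference run.

By (C2), success on such an instance requires a final state within $4d^2/(6n^3)\le2/(3d)$ of $x_F$. Distinct points $x_F$ are at distance at least $\sqrt2/d$. So each of the $n$ final states serves at most one $F$. The number of successful instances is therefore at most
$$ndt\binom kb+n\le n^2(t+1)\binom kb .$$
Its expectation is at least $\frac12\binom db$. This proves (C1).

*Choice of $w$.* If $m\ge n$, take $w=1$. Then (C1) is the first bound of the theorem.

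Now let $r\le n/4$. If $d\ge2r$, take $w=1$ again. Then $k=r\le d-2$ and
$$\binom df\Big/\binom rf\ge(d/r)^f\ge(1+d/r)^{f/2}.$$

If $d<2r$, take $w=\lceil2r/d\rceil\le4r/d$. Then $dw\le n$, $k\le d/2$ and $b\ge fd/(4r)-1$. Since $(\ln2)/4>1/6$,
$$2^{b+1}\ge2^{fd/(4r)}\ge(1+d/r)^{f/6}.$$
If $b=0$, this makes the claimed bound trivial. If $b\ge1$, then $k\ge2b\ge2$, so $k\le d-2$ and (C1) applies. The second bound follows from $\binom db/\binom kb\ge(d/k)^b\ge2^b$. ∎
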